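# Inverse Particle Filtering Without Forgetting

Claude

*Autonomous unpublished manuscript*

**Abstract.** In inverse cognition, a defender that knows its own state watches the actions of an attacker tracking it, in order to infer the attacker's estimate and predict its next action. The inverse particle filter (I-PF) is known to converge at each fixed time, while the usual long-run guarantees require a filter that forgets its past. We show that accuracy of the attacker can replace forgetting. Suppose that the model is known and correct, and that the actions depend smoothly on a bounded estimate. Then an I-PF with $N$ particles, replenished from unweighted simulations of the attacker, forecasts the actions with Kullback–Leibler regret $O(\log d/\log N+\delta)$, averaged over any window of at least $(\log N)^2$ steps. Here $d$ is the number of states and $\delta$ is the attacker's excess mean-squared error over the Bayes filter. No mixing, ergodicity, observability or filter stability is assumed, and a version holds for continuous states. For $(\log N)^5\le d\le N$ and long horizons, the rate is optimal among all forecasters that access the attacker's sensor and filter through $N$ calls per step. In this access model, regret $\varepsilon$ against a Bayesian attacker costs $d^{\Theta(1/\varepsilon)}$ calls per step, for small $\varepsilon\ge d^{-1/6}$.

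## I. Introduction

A cognitive radar tracks a target and adapts its actions to its estimate. An intelligent target can reverse the roles. It knows its own trajectory and observes the radar, so it can infer what the radar believes and anticipate what it will do. This is the *inverse filtering* problem of counter-adversarial systems [2], [3]. The radar is the *attacker*, its tracker is the *forward filter*, and the target is the *defender*.

The inverse problem looks much harder than the forward one. If the defender has $d$ states, the attacker updates a vector of $d$ probabilities. The defender must maintain a distribution over all such vectors. With a sensor alphabet $\mathcal Y$, this distribution can have $|\mathcal Y|^k$ atoms at time $k$ [2], and a grid over beliefs has size exponential in $d$.

Singh, Chattopadhyay and Mishra [1] approximate this distribution with an inverse particle filter (I-PF). They prove $L^4$ convergence at each fixed time and note that their constant may grow with time and with the dimension. The particle complexity of inverse filtering was also left for future work in [3]. This paper determines how much simulation a defender needs to stay close to the optimal inverse filter indefinitely.

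### A. Prior Art

Inverse Kalman and hidden Markov model (HMM) filters appear in [2]. Non-linear Gaussian versions, with mean-square stability results, are collected in [4]. A particle approximation of an adversary's belief has recently been used in change detection [5].

For ordinary particle filters, time-uniform bounds originate with Del Moral and Guionnet [6], under strong mixing. Van Handel [7] proves time-average consistency, without a rate, for ergodic signals under a tightness condition. The asymptotic variance is controlled under local Doeblin conditions in [8]. Del Moral, Gerber and Jasra [9] obtain the Monte Carlo rate for time-homogeneous Feynman–Kac models with locally positive transition densities, under Lyapunov conditions.

These hypotheses are poorly suited to inverse filtering, where the hidden signal is the attacker's belief. Its transitions from different points are typically mutually singular, and it may retain an old observation forever. Tong and van Handel [10] allow singular transitions, but they assume asymptotic coupling and study the exact filter. Golowich et al. [11] give finite-horizon particle bounds in terms of the discrepancy between smoothing and filtering laws. Our Lemma 3 is of a related kind.

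Sharan et al. [12] showed that an HMM can be predicted on average from a short window, whatever its mixing time, because its past carries at most $\log d$ nats about its future. That argument applies to the attacker's problem. For the defender, past and future are separated by a belief rather than a state, and their mutual information is not bounded by $\log d$.

Our proofs use several known ideas. Relative entropy between Bayes filters decreases on average [13], and it is also the potential for exponentiated-gradient regression [14]. Adding fresh hypotheses at a small rate is familiar from expert tracking [15] and robot localization [16]. The lower bound uses soft covering [17] and a standard random-oracle argument [18].

### B. Contributions

Throughout, the model is known and correct, and the action law depends smoothly on a bounded estimate. Regret is the Kullback–Leibler (KL) divergence between the optimal forecast of the next action and the defender's forecast.

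**1) A guarantee without forgetting.** For every $d$-state model, possibly time-varying, a slightly modified I-PF has average regret $O(\log d/\log N+\delta)$ on every window of length at least $(\log N)^2$. The forward filter may be any recursive algorithm, including a particle filter. It enters the bound only through its excess mean-squared error $\delta$.

**2) A matching lower bound.** For $(\log N)^5\le d\le N$ and long horizons, no forecaster making $N$ calls per step to the sensor and forward filter has a better worst-case rate. This holds even with unlimited memory and computation.

**3) Synchronization of Bayes filters.** The upper bound rests on a structural fact. Any Bayes filter can be tracked by a copy that ignores the past, receives the same new observations, and is steered by noisy readings of the original's posterior mean. Consequently, a Bayesian attacker's past carries only $O(\sqrt{t\log d})$ nats about its next $t$ actions.

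**4) Further consequences.** For fixed $d$, the term $\log d/\log N$ improves to a power of $N$. Continuous states are covered when the transition densities and second moments are bounded. For injective action maps in Gaussian noise, we also approximate the optimal estimate of the attacker's estimate.

Section II states the model and Section III the algorithm. Sections IV and V give the upper and lower bounds, and Section VI summarizes. The two theorems are proved in the appendices.

We write $\langle\mu,f\rangle=\int f\,d\mu$ and $z_{j:k}=(z_j,\dots,z_k)$. The norm $\|\cdot\|$ is Euclidean, and $\mathbb B$ is the closed unit ball of $\mathbb R^{n_f}$. Logarithms are natural unless a base is shown.

## II. Optimal Inverse Filter

### A. System model

We use the model of [1], with time dependence and the filter's internal state made explicit. All spaces are standard Borel. For $k\ge1$,

$$
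x_k\sim\mathcal K_k(\cdot\,|x_{k-1}),\qquad y_k\sim\rho_k(\cdot\,|x_k),\qquad s_k=T_k(s_{k-1},y_k),\qquad \hat x_k=\psi_k(s_k),\qquad a_k\sim\beta_k(\cdot\,|\hat x_k).
\tag{1}
$$

Here $x_k$ is the defender's state, $y_k$ the attacker's private observation and $a_k$ the observed action. Each draw uses fresh randomness. The functions $\rho_k$ and $\beta_k>0$ are densities with respect to $\sigma$-finite measures.

The forward filter has internal state $s_k$, with $s_0$ known, and reports the estimate $\hat x_k$. The state $s_k$ may be a belief, a mean and covariance, or a cloud of particles. A randomized forward filter is included by appending its random numbers to $y_k$.

The attacker's aim is to estimate a feature $f_k(x_k)\in\mathbb R^{n_f}$, such as position. Let $\pi_{k|k-1}$ and $\pi_k$ be the laws of $x_k$ given $y_{1:k-1}$ and $y_{1:k}$, respectively. Define

$$
m_k=\langle\pi_k,f_k\rangle,\qquad \delta_k=\mathbb E\|\hat x_k-m_k\|^2 .
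$$

By orthogonality, $\delta_k$ is the attacker's mean-squared error minus the minimum possible one. The attacker is *Bayesian* if $\hat x_k=m_k$ for all $k$.

### B. Optimal recursions and regret

Given the path $x=(x_k)_{k\ge0}$, the sequence $(s_k)$ is a Markov chain. Its kernel $P_k(s,\cdot)$ is the law of $T_k(s,y)$ for $y\sim\rho_k(\cdot|x_k)$. Abbreviate $\beta_k(a|\psi_k(s))$ to $\beta_k(a|s)$.

The optimal inverse filter $\alpha_k$ is the law of $s_k$ given $(x_{0:k},a_{1:k})$. It starts from the point mass at $s_0$ and satisfies

$$
\alpha_{k|k-1}=\alpha_{k-1}P_k,\qquad p_k(a)=\langle\alpha_{k|k-1},\beta_k(a|\cdot)\rangle,\qquad \alpha_k(ds)=\frac{\beta_k(a_k|s)\,\alpha_{k|k-1}(ds)}{p_k(a_k)} .
$$

Conditioning also on later states changes none of these quantities. The density $p_k$ is the optimal forecast of $a_k$. Another forecast $\hat p_k$, computed from $(x_{0:k},a_{1:k-1})$ and independent random numbers, has *regret*

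$$
r_k=\mathbb E\,\mathrm{KL}(p_k\|\hat p_k)=\mathbb E\,\ell_k\ \ge 0,\qquad \ell_k=\log\frac{p_k(a_k)}{\hat p_k(a_k)} .
$$

## III. Replenished Inverse PF

Because the defender knows $x$, it can simulate independent copies of the attacker. We keep $N$ such *shadows* $\tilde s^{\,i}_k$, which never use the actions, alongside $N$ weighted particles $s^i_k$. All start at $s_0$.

Let $\alpha^N_k$ be the weighted empirical law of the particles and $\omega^N_k$ the empirical law of the shadows. Set $\kappa=N^{-1/40}$. At time $k$ the filter performs four steps.

*1) Resampling with replenishment:* Draw $N$ parents independently from $(1-\kappa)\alpha^N_{k-1}+\kappa\,\omega^N_{k-1}$.

*2) Propagation:* Move each parent independently by $P_k$ to obtain $s^i_k$. Move each shadow independently by $P_k$ to obtain $\tilde s^{\,i}_k$.

*3) Forecast:* Output $\hat p_k(a)=N^{-1}\sum_i\beta_k(a|s^i_k)$.

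*4) Weight computation:* On observing $a_k$, give $s^i_k$ a weight proportional to $\beta_k(a_k|s^i_k)$. This defines $\alpha^N_k$.

Each time step uses $2N$ sensor draws and $2N$ forward updates. Setting $\kappa=0$ gives the I-PF of [1] without its optional threshold test.

**Remark 1 (Need for replenishment).** Let the state be a fixed uniform sign, observed once, at time 1, with error probability $1/4$. Let the attacker be Bayesian and let $a_k\sim\mathcal N(\hat x_k,1)$. Take $f_k=0$ up to time $k_0$ and $f_k(x)=x$ afterwards.

If $\kappa=0$ and $k_0$ is large, resampling leaves a single ancestor with high probability. That ancestor holds the wrong belief with probability $3/8$, and the filter never recovers. Hence, for every $N$, some $k_0$ gives $\liminf_k r_k\ge1/8$. Theorem 1 below therefore fails for $\kappa=0$.

## IV. Convergence Guarantees

We use the following conditions.

**A1.** The feature $f_k$ and the estimate map $\psi_k$ take values in $\mathbb B$.

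**A2.** For all $k$ and all $u,v\in\mathbb B$,
$$\int \frac{\beta_k(a|u)^2}{\beta_k(a|v)}\,da\le \exp\big(L^2\|u-v\|^2\big).$$

**A3.** There are a number $J\ge1$ and non-random probability measures $\nu_k$ such that, for all $k$,
$$\mathbb P\big(\mathrm{KL}(\pi_{k|k-1}\|\nu_k)>J\big)\le(\log N)^{-4}.$$

Condition A2 holds for $a_k\sim\mathcal N(g(\hat x_k),\sigma^2I)$ with $L=\mathrm{Lip}(g)/\sigma$. It also holds for logit policies $\beta(a|u)\propto\exp(c_a^Tu)$ on a finite action set, with $\|c_a\|\le L$.

Condition A3 measures the size of the state space and places no restriction on mixing. Every $d$-state model satisfies it with $\nu_k$ uniform and $J=\max(1,\log d)$.

**Theorem 1 (Time-uniform regret).** *Assume A1 and A2, and run the filter of Section III with $N\ge3$. Let $\mathcal I$ be any set of $H$ consecutive times and put $\bar\delta=H^{-1}\sum_{k\in\mathcal I}\delta_k$. There is a constant $C$, depending only on $L$, such that the following hold.*

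*1) If A3 holds, then*
$$
\frac1H\sum_{k\in\mathcal I}r_k\le C\Big(\frac{J}{\log N}+\bar\delta+\frac{\log N}{H}\Big).
\tag{2}
$$

*2) If there are $d$ states, then also*
$$
\frac1H\sum_{k\in\mathcal I}r_k\le C\Big(N^{-1/(200d)}\log N+\bar\delta+\frac{\log N}{H}\Big).
\tag{3}
$$

*Proof:* See Appendix A. ∎

Substituting $J=\max(1,\log d)$ in (2) gives the first corollary.

**Corollary 1 (Inverse HMM filter).** *Assume A1 and A2, with $d\ge2$ states and a Bayesian attacker. There are constants $C',C''$, depending only on $L$, such that for every $\varepsilon\in(0,1]$ the choice $N=\lceil d^{C'/\varepsilon}\rceil$ gives average regret at most $\varepsilon$ on every window of length at least $C''\varepsilon^{-2}\log d$.*

**Corollary 2 (Continuous states).** *Assume A1 and A2. Let $x_k\in\mathbb R^{n_x}$ have transition densities bounded by $\bar K$, and let $\mathbb E\|x_k\|^2\le M$ for all $k$. Then the average regret on every window of length at least $(\log N)^2$ is $O(\log\log N/\log N+\bar\delta)$, with a constant depending only on $L,n_x,\bar K$ and $M$.*

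*Proof:* Give $\nu_k$ the density $c(1+\|x\|^2)^{-n_x}$, where $c$ normalizes. The density of $\pi_{k|k-1}$ is at most $\bar K$, so Jensen's inequality gives
$$
\mathrm{KL}(\pi_{k|k-1}\|\nu_k)\le\log(\bar K/c)+n_x\log\big(1+\mathbb E[\|x_k\|^2\,|\,y_{1:k-1}]\big).
$$
By Markov's inequality, A3 holds with $J=\max\{1,\log(\bar K/c)+n_x\log(1+M\log^4N)\}$. Now apply (2). ∎

When the action law identifies the attacker's estimate, regret also controls the estimation error studied in [1].

**Corollary 3 (Estimation).** *Assume A1, and let $a_k\sim\mathcal N(g(\hat x_k),\sigma^2I)$ with $g$ Lipschitz and injective on $\mathbb B$. For each continuous $\phi:\mathbb B\to\mathbb R$ and $\varepsilon>0$ there is a constant $C_\varepsilon$, depending only on $\varepsilon,\phi,g$ and $\sigma$, such that*
$$
\mathbb E\big|\langle\alpha^N_k-\alpha_k,\phi\circ\psi_k\rangle\big|^2\le\varepsilon+C_\varepsilon r_k\qquad\text{for all }k.
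$$
*Against a Bayesian attacker, any fixed accuracy, averaged over long windows, therefore needs only polynomially many particles in $d$.*

*Proof:* For a law $Q$ on $\mathbb B$, let $p_Q$ be the induced action density and $Q^a$ the posterior given $a$. Put
$$
\Psi(Q,Q')=\int p_Q(a)\,|\langle Q^a-Q'^a,\phi\rangle|^2da,\qquad \mathsf h(Q,Q')=\int\big(\sqrt{p_Q}-\sqrt{p_{Q'}}\big)^2da .
$$
Both functions are weakly continuous, by dominated convergence. Gaussian convolution and $g$ are injective, so $\mathsf h$ vanishes only when $Q=Q'$. Thus $\mathsf h$ is bounded away from zero on the compact set $\{\Psi\ge\varepsilon\}$. Since $\Psi$ is bounded,
$$\Psi\le\varepsilon+C_\varepsilon\mathsf h\le\varepsilon+C_\varepsilon\mathrm{KL}(p_Q\|p_{Q'}).$$
Apply this to the optimal and particle predictions of $\hat x_k$ and take expectations. ∎

**Remark 2 (Why forgetting is unnecessary).** For a Bayesian attacker with $d$ states, Lemmas 1 and 2 and Jensen's inequality bound the conditional mutual information:
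$$
I(s_j;a_{j:j+t}\,|\,x)\le(2L^2+1)\big(1+4\sqrt{Jt}\big).
$$
Roughly, $N$ particles can carry $\log N$ nats. They therefore last for $t\approx(\log N)^2/J$ steps, after which descendants of the shadows take over at a loss of $O(\log N)$. This explains the rate $J/\log N$.

**Remark 3 (Scope).** The bounds concern averages over windows, not individual times. The defender's state must follow the law used to define $m_k$, and the actions do not feed back into the state or sensor. Condition A1 excludes unbounded estimates, such as those in the numerical examples of [1]. The constants have not been optimized.

## V. Lower Bound

A *forecaster of cost $N$* is a randomized procedure that outputs a density $\hat p_k$ after seeing $(x_{0:k},a_{1:k-1})$. It knows $\mathcal K_k,f_k,\psi_k,\beta_k$ and has unlimited memory and computation. It accesses the sensor and forward filter through at most $N$ calls per step. A call at time $k$ samples or evaluates $\rho_l$, or evaluates $T_l$, for some $l\le k$ and at arguments of the forecaster's choice. The filter of Section III has cost $4N$.

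**Theorem 2 (Minimax lower bound).** *There are absolute constants $c>0$ and $N_1$ with the following property. Let $N\ge N_1$, $(\log N)^5\le d\le N$, $\delta\in[0,1]$ and $H\ge(\log N)^3$. For every forecaster of cost $N$ there is a model (1) satisfying A1, with at most $d$ states, scalar actions $a_k\sim\mathcal N(\hat x_k,1)$ and $\delta_k\le\delta$ for all $k$, in which*
$$
\frac1H\sum_{k=1}^Hr_k\ge c\Big(\frac{\log d}{\log N}+\delta\Big).
$$

*Proof:* See Appendix B. ∎

In this range, Theorems 1 and 2 show that the minimax regret has order $\log d/\log N+\delta$.

**Corollary 4 (Simulation cost).** *There is an absolute $\varepsilon_0>0$ such that the following holds for $d^{-1/6}\le\varepsilon\le\varepsilon_0$ and all sufficiently long horizons. The least cost that guarantees average regret at most $\varepsilon$ against all Bayesian attackers satisfying A1, with at most $d$ states and $a_k\sim\mathcal N(\hat x_k,1)$, is $d^{\Theta(1/\varepsilon)}$.*

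*Proof:* The upper bound is Corollary 1. For the lower bound, apply Theorem 2 with $\delta=0$ and $N=\lfloor d^{c/(2\varepsilon)}\rfloor$. Its conditions hold when $\varepsilon_0$ is small, and it gives regret at least $2\varepsilon$. ∎

**Remark 4 (Meaning of the lower bound).** Theorem 2 counts calls, and its sensor alphabet has size polynomial in $N$. It does not bound the running time of an algorithm given the whole sensor table. Some lower restriction on $d$ is necessary, by (3).

## VI. Summary

With a known model and actions that depend smoothly on a bounded estimate, an accurate attacker can be forecast indefinitely, even if its filter never forgets. A replenished I-PF has window-averaged regret $O(\log d/\log N+\delta)$ in every such $d$-state model. In the range of Theorem 2, no forecaster with the same simulation budget improves on this by more than a constant factor. The exponential growth in time of the exact inverse HMM filter can thus be replaced by a fixed cost per step, polynomial in $d$ at each fixed accuracy.

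## Appendix A: Proof of Theorem 1

Write
$$B=\log N,\qquad A=2L^2+1,\qquad e(j,k]=\sum_{l=j+1}^k\|\hat x_l-m_l\|^2 .$$
Constants $C$ depend only on $L$. We call the random numbers used by the I-PF its *coins*; they are independent of the system.

Both $p_k$ and $\hat p_k$ are mixtures of the densities $\beta_k(\cdot|u)$, $u\in\mathbb B$. Joint convexity of $(p,q)\mapsto p^2/q$ and A2 give $\mathbb Ee^{\ell_k}\le e^{4L^2}$. Hence
$$
r_k\le4L^2,\qquad \mathbb E(\ell_k^+)^2\le C .
\tag{4}
$$
By (4), we may assume that $N$ exceeds a constant depending on $L$.

We repeatedly use the following form of Markov's inequality. If $Y$ has density $p$ and $p'$ is any probability density, then
$$
\mathbb P\big(p'(Y)>K\,p(Y)\big)\le1/K .
\tag{5}
$$

For $j\le k$, let $h_{j,k}(s)$ be the density of $a_{j:k}$ given $x$ and $s_j=s$. Let $q_{j,k}$ be its density given $x$ alone. Both are evaluated at the observed actions. The loss from discarding the past is
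$$
D(j,k)=\log\frac{h_{j,k}(s_j)}{q_{j,k}} .
$$

### A. Preliminaries to the proof

The following construction is used only in the analysis. Let $\xi_k$ be independent standard Gaussian vectors, independent of everything else. Put $b_k=m_k+\xi_k$ and $\mathcal F_k=\sigma(y_{1:k},\xi_{1:k})$.

The *steered filter* with gain $\eta$, started at time $j$, has $\mu_{j|j-1}=\nu_j$. For $k\ge j$ it sets
$$
\mu_k\propto\rho_k(y_k|\cdot)\,\mu_{k|k-1},\qquad u_k=\langle\mu_k,f_k\rangle,\qquad \mu_k^+\propto e^{\eta(b_k-u_k)^Tf_k}\mu_k,\qquad \mu_{k+1|k}=\mu_k^+\mathcal K_{k+1}.
$$
If the first normalizer is zero or infinite, that update is skipped. This has probability zero when $\pi_{j|j-1}\ll\nu_j$. The output $u_k\in\mathbb B$ is a function of $(y_{j:k},b_{j:k-1})$.

**Lemma 1 (Synchronization).** *Let $t\ge1$ and $\eta=\frac12\sqrt{J/t}$. On the event $\mathcal B_j=\{\mathrm{KL}(\pi_{j|j-1}\|\nu_j)\le J\}$,*
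$$
\mathbb E\Big[\sum_{k=j}^{j+t-1}\|m_k-u_k\|^2\,\Big|\,\mathcal F_{j-1}\Big]\le4\sqrt{Jt}.
$$

*Proof:* Put $V_k=\mathrm{KL}(\pi_{k|k-1}\|\mu_{k|k-1})$ and $\Delta_k=m_k-u_k$. Given $\mathcal F_{k-1}$, the observation $y_k$ has the law predicted by $\pi_{k|k-1}$. The chain rule for the joint laws of $(x_k,y_k)$ therefore gives
$$
\mathbb E[\mathrm{KL}(\pi_k\|\mu_k)\,|\,\mathcal F_{k-1}]\le V_k .
\tag{6}
$$
The tilt satisfies the identity
$$
\mathrm{KL}(\pi_k\|\mu_k^+)=\mathrm{KL}(\pi_k\|\mu_k)-\eta(\Delta_k+\xi_k)^T\Delta_k+\log\big\langle\mu_k,e^{\eta(\Delta_k+\xi_k)^T(f_k-u_k)}\big\rangle .
$$
Average over $\xi_k$. By Jensen's inequality, the last term has mean at most
$$
\log\big\langle\mu_k,e^{\eta\Delta_k^T(f_k-u_k)+\eta^2\|f_k-u_k\|^2/2}\big\rangle\le\tfrac12\eta^2\|\Delta_k\|^2+2\eta^2\le4\eta^2 .
$$
Here Hoeffding's lemma was applied to $\Delta_k^Tf_k$, which lies in $[-\|\Delta_k\|,\|\Delta_k\|]$. Data processing gives $V_{k+1}\le\mathrm{KL}(\pi_k\|\mu_k^+)$. Thus
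$$
\mathbb E\big[V_{k+1}+\eta\|\Delta_k\|^2\,\big|\,\mathcal F_{k-1}\big]\le V_k+4\eta^2 .
$$
Summing over $k$ bounds the required expectation by $J/\eta+4\eta t=4\sqrt{Jt}$. ∎

**Lemma 2 (From tracking to information).** *Let $j\le k$. For $j<l\le k$, let $u_l\in\mathbb B$ be any measurable function of $(y_{j+1:l},b_{j+1:l-1})$. Then*
$$
\mathbb E\exp\Big\{\tfrac12D(j,k)-\tfrac A2\Big(1+e(j,k]+\sum_{l=j+1}^k\|m_l-u_l\|^2\Big)\Big\}\le1 .
$$

*Proof:* Condition on $x$ and put $u_j=0$. Let $\varphi$ be the standard Gaussian density. Consider $(y_{j+1:k},b_{j+1:k},a_{j:k})$, taking the conditional law of $y_{j+1:k}$ as the reference measure for the first component. Its density given $y_{1:j}$ is $F$ below, and we compare it with $F'$:
$$
F=\prod_{l=j}^k\beta_l(a_l|\hat x_l)\prod_{l=j+1}^k\varphi(b_l-m_l),\qquad F'=\prod_{l=j}^k\beta_l(a_l|u_l)\prod_{l=j+1}^k\varphi(b_l-u_l).
$$
The function $F'$ is a probability density that does not depend on $y_{1:j}$. Averaging $h_{j,k}(s_j)$ over $y_{1:j}$ gives $q_{j,k}$. With $\Lambda=\log(F/F')$, Fubini's theorem therefore yields
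$$\mathbb E\,e^{D(j,k)-\Lambda}=\int F'=1.$$

Next put
$$\Gamma=L^2\sum_{l=j}^k\|\hat x_l-u_l\|^2+\sum_{l=j+1}^k\|m_l-u_l\|^2.$$
Then $\mathbb Ee^{\Lambda-\Gamma}\le1$. To see this, integrate out the actions using A2. Then integrate out $b_k,\dots,b_{j+1}$ in that order, using $\int\varphi(b-m)^2/\varphi(b-u)\,db=e^{\|m-u\|^2}$.

By the Cauchy–Schwarz inequality, $\mathbb Ee^{(D(j,k)-\Gamma)/2}\le1$. Finally, $\Gamma\le A\big(1+e(j,k]+\sum_{l=j+1}^k\|m_l-u_l\|^2\big)$. ∎

The next lemma holds whatever has happened to the weighted particles before time $j$.

**Lemma 3 (Recovery).** *Let $0\le k-j<n\le N^{1/200}$, and let $\mathcal E=\{D(l,k)\le B/4\text{ for all }j\le l\le k\}$. For large $N$,*
$$
\mathbb P\Big(\mathcal E\cap\Big\{\sum_{l=j}^k\ell_l>B\Big\}\Big)\le N^{-1/20}.
$$

*Proof:* Write $h_l=h_{l,k}$ and $q_l=q_{l,k}$. Put
$$K=N^{1/10},\qquad Z_l=\prod_{i=j}^{l-1}\hat p_i(a_i),\qquad w=\mathbb P(\mathcal E\,|\,x,a_{j:k}).$$

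**(a) Likelihood comparisons.** Given $x$, the coins, $y_{1:j}$ and $a_{1:j-1}$, the actions $a_{j:k}$ have density $h_j(s_j)$. The functions $\prod_{l=j}^kp_l(a_l)$ and $Z_lq_l$, for $j\le l\le k$, are also probability densities in $a_{j:k}$. On $\mathcal E$ we have $h_j(s_j)\le N^{1/4}q_j$. Moreover, $\mathbb P(\mathcal E\cap\{w<1/K\})\le1/K$. By (5), the following hold on $\mathcal E$ outside an event of probability at most $(n+2)/K$:
$$
w\ge\frac1K,\qquad \prod_{l=j}^kp_l(a_l)\le KN^{1/4}q_j,\qquad Z_lq_l\le KN^{1/4}q_j\quad(j\le l\le k).
\tag{7}
$$

**(b) Truncated likelihoods.** Now fix $(x,a_{1:k})$, so that the coins are the only randomness in the filter. Define $g_{k+1}=1$ and
$$
g_l(s)=\mathbf 1\{h_l(s)\le N^{1/4}q_l\}\,\beta_l(a_l|s)\,(P_{l+1}g_{l+1})(s).
$$
Backward induction gives $g_l\le h_l$, and hence $0\le g_l\le N^{1/4}q_l$. By Bayes' formula, the integral of $g_j$ against the law of $s_j$ given $x$ alone is $wq_j$.

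Let $U_*=\langle\omega^N_{j-1},P_jg_j\rangle$. This is an average of $N$ independent variables in $[0,N^{1/4}q_j]$ with mean $wq_j$.

For $j\le l\le k$, let $U_l=N^{-1}\sum_ig_l(s_l^i)$, and let $M_l$ be its mean given the coins used before time $l$. Given those coins, $U_l$ is an average of $N$ independent variables in $[0,N^{1/4}q_l]$. Steps 1, 2 and 4 of the filter imply
$$
M_j\ge\kappa U_*,\qquad M_{l+1}\ge(1-\kappa)\frac{U_l}{\hat p_l(a_l)}\quad(j\le l<k).
\tag{8}
$$

**(c) Concentration.** Consider an average of $N$ independent variables in $[0,N^{1/4}q]$ whose mean is at least $N^{-1/2}q$. By Chebyshev's inequality, it falls below $1-\kappa$ times its mean with probability at most $N^{-1/4}\kappa^{-2}=N^{-1/5}$. Thus, outside an event of probability at most $(n+1)N^{-1/5}$,
$$
w\ge N^{-1/2}\ \Rightarrow\ U_*\ge(1-\kappa)wq_j,\qquad M_l\ge N^{-1/2}q_l\ \Rightarrow\ U_l\ge(1-\kappa)M_l\quad(j\le l\le k).
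\tag{9}
$$

Suppose that (7) and (9) hold. For large $N$ we have $(1-\kappa)^{2n}\ge1/2$. We claim that
$$
M_l\ge\kappa(1-\kappa)^{2(l-j)+1}\,\frac{wq_j}{Z_l},\qquad j\le l\le k .
$$
The case $l=j$ follows from (8) and (9). If the claim holds at $l$, then (7) gives
$$
M_l\ge\frac{\kappa\,q_l}{2K^2N^{1/4}}=\tfrac12N^{-19/40}q_l\ge N^{-1/2}q_l .
$$
So $U_l\ge(1-\kappa)M_l$, and for $l<k$, (8) gives the claim at $l+1$.

Since $\hat p_k(a_k)\ge U_k$, we obtain $Z_{k+1}\ge\kappa q_j/(2K)$. With (7), this gives $\exp\sum_{l=j}^k\ell_l\le2N^{19/40}\le N$. The two exceptional events have total probability at most $N^{-1/20}$ for large $N$. ∎

**Lemma 4 (Regret on a block).** *Let $\mathcal J$ be an interval of at most $n\le N^{1/200}$ times. Suppose that an event $\mathcal G$ and a random variable $S\ge1$ satisfy, on $\mathcal G$,*
$$
D(j,k)\le B/8+A\,e(j,k]\qquad\text{for all }j\le k\text{ in }\mathcal J\text{ with }k-j\le n/S .
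\tag{10}
$$
*Then, for large $N$,*
$$
\sum_{k\in\mathcal J}r_k\le B(1+\mathbb ES)+8A\sum_{k\in\mathcal J}\delta_k+Cn\big(\mathbb P(\mathcal G^c)+n^2N^{-1/20}\big)^{1/2}.
$$

*Proof:* Partition $\mathcal J$ from left to right into maximal segments $[j,k]$ with $k-j\le n/S$ and $A\,e(j,k]\le B/8$.

A segment stopped by the first constraint has more than $n/S$ points, so there are at most $S$ such segments. A segment stopped by the second has $A\,e(j,k+1]>B/8$, and the sets $(j,k+1]$ are disjoint. The number of segments is therefore at most
$$
1+S+\frac{8A}{B}\sum_{k\in\mathcal J}\|\hat x_k-m_k\|^2 .
$$

On $\mathcal G$, each segment satisfies the event $\mathcal E$ of Lemma 3. Apply that lemma to all subintervals of $\mathcal J$, of which there are at most $n^2$. Outside an event of probability at most $\mathbb P(\mathcal G^c)+n^2N^{-1/20}$, each segment contributes at most $B$ to $\sum_k\ell_k$. On that exceptional event, use (4) and the Cauchy–Schwarz inequality. ∎

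### B. Proof of the theorem

**Part 1.** By (4), we may assume $J\le B$. Let $n$ be the largest power of two with $Jn\le B^2$, so that $B^2/(2J)<n\le B^2$. Fix a block of $n$ consecutive times. We verify (10) on this block.

*Restarting the steered filter.* A *plan* for a subinterval $I$ divides it into $R$ consecutive runs and assigns each run a number $t\in\{1,\dots,n\}$. On each run we start a new steered filter with gain $\frac12\sqrt{J/t}$. Put $\lambda=2\log(2n^2)$ and
$$
W(I)=\min_{\text{plans}}\Big\{\sum_{l\in I}\|m_l-u_l\|^2+\lambda R\Big\},\qquad W(\emptyset)=0 .
$$
Plans can be concatenated, so $W$ is subadditive over adjacent intervals.

There are at most $n^{2R}$ plans with $R$ runs. Apply Lemma 2 to each fixed plan for $(j,k]$, multiply by $(2n^2)^{-R}$ and sum. Since $A\ge1$, Markov's inequality shows that
$$
D(j,k)\le A\big(1+e(j,k]+W((j,k])\big)+B/16
\tag{11}
$$
with probability at least $1-N^{-1/32}$.

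*Dyadic intervals.* Let $I$ be a dyadic subinterval of the block, at depth $i$, so that $|I|=n2^{-i}$. Use $t=|I|$ on every run. End a run as soon as its accumulated squared error exceeds $8\sqrt{J|I|}$, and let $R(I)$ be the resulting number of runs. One step contributes at most 4, so
$$
W(I)\le R(I)\big(8\sqrt{J|I|}+4+\lambda\big).
\tag{12}
$$

Whether a run starts at time $j$ is determined by $\mathcal F_{j-1}$, as is $\mathcal B_j$. If a run starts there and $\mathcal B_j$ holds, Lemma 1 and Markov's inequality show that another run follows with conditional probability at most $1/2$. Let $\mathcal B$ be the intersection of the events $\mathcal B_j$ over the block. Then
$$\mathbb P(\mathcal B\cap\{R(I)>v\})\le2^{-v}\quad\text{for integers }v\ge0,\qquad \mathbb P(\mathcal B^c)\le nB^{-4},$$
where the second bound comes from A3.

On $\mathcal B$, let $G$ be the maximum of $R(I)/(i+1)$ over all dyadic $I$. Off $\mathcal B$, let $G=1$. Then $G\ge1$, and for integers $v\ge2$,
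$$
\mathbb P(G>v)\le\sum_{i\ge0}2^i\,2^{-v(i+1)}\le2^{1-v}.
\tag{13}
$$

*Arbitrary intervals.* Every subinterval $I$ is a disjoint union of dyadic intervals, with at most two of each length. By (12) and $\sqrt{Jn}\le B$, on $\mathcal B$ we have
$$
W(I)\le2G\sum_{i:\ 1\le n2^{-i}\le|I|}(i+1)\big(8B\,2^{-i/2}+4+\lambda\big)\le C_1G\Big(B\big(|I|/n\big)^{1/4}+\log^3B\Big),
$$
where $C_1\ge1$ is absolute. Put $S=(32AC_1G)^4$. By (13), $\mathbb ES\le C$.

Let $\mathcal G$ be the event that $\mathcal B$ holds, $G\le\sqrt B$, and (11) holds for all pairs in the block. On $\mathcal G$, whenever $k-j\le n/S$,
$$
D(j,k)\le A\,e(j,k]+A+\frac B{32}+AC_1\sqrt B\log^3B+\frac B{16}.
$$
This implies (10) for large $N$. Also,
$$\mathbb P(\mathcal G^c)\le nB^{-4}+2^{2-\sqrt B}+n^2N^{-1/32}\le2B^{-2}.$$
Since $n\le B^2$, Lemma 4 gives
$$
\sum_{k\in\mathcal J}r_k\le CB+8A\sum_{k\in\mathcal J}\delta_k
\tag{14}
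$$
for every subinterval $\mathcal J$ of the block. Split $\mathcal I$ into at most $1+H/n$ intervals of length at most $n$ and use $B/n\le2J/B$. This proves (2).

**Part 2.** Let $n=\lfloor N^{1/(200d)}\rfloor$. If $n<3$, then (3) follows from (4). Otherwise, let $\mathcal V$ be the set of probability vectors whose entries are multiples of $1/(d(n^4+1))$. Then
$$
|\mathcal V|\le\binom{d(n^4+2)}{d}\le n^{5d},\qquad\text{so}\qquad 2\log|\mathcal V|\le B/20 .
$$

Fix a block of $n$ times and a time $j$ in it. Round up the entries of $dn^4\pi_{j+1|j}$, add to any entry to reach the total $d(n^4+1)$, and normalize. This gives an $\mathcal F_j$-measurable $\nu^*\in\mathcal V$ with $\pi_{j+1|j}\le(1+n^{-4})\nu^*$.

Start the steered filter from $\nu^*$ at time $j+1$ with gain zero. By (6) and data processing, $\mathbb E\,\mathrm{KL}(\pi_l\|\mu_l)\le n^{-4}$ for all $l>j$. Pinsker's inequality gives $\mathbb E\|m_l-u_l\|^2\le2n^{-4}$. Hence, with probability at least $1-2n^{-2}$, the accumulated squared error within the block is at most 1 for every $j$.

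Apply Lemma 2 to the zero-gain filter started from each fixed $\nu\in\mathcal V$, and take a union bound over $\nu$, $j$ and $k$. Outside a further event of probability at most $n^2N^{-1/32}$, all pairs in the block satisfy
$$
D(j,k)\le A\big(2+e(j,k]\big)+B/20+B/16 .
$$
For large $N$, this gives (10) with $S=1$. Since $n^4\le N^{1/50}$, the last term in Lemma 4 is at most $C$. Thus (14) holds again, and summing over blocks proves (3). ∎

## Appendix B: Proof of Theorem 2

We construct a random model and bound its expected regret from below. Some realization then has at least that regret. Terms $o(1)$ tend to zero as $N\to\infty$, uniformly in the other parameters.

### A. Preliminaries to the proof

Put $n_0=\lceil2\log_2N\rceil$ and $n=200n_0$. There are two cases.

- *Case I:* $\delta\le\log d/\log N$. Set $\gamma^2=\log d/(6n)$.
- *Case II:* $\delta>\log d/\log N$. Set $\gamma^2=\delta/4$.

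In both cases $\gamma\le1/2$, and $\gamma^2$ is at least an absolute constant times $\log d/\log N+\delta$. Let $R=\lceil\gamma^{-2}\rceil$. Divide time into *epochs*, each made of $n$ groups of $R$ steps. An epoch has length $nR=O(\log^2N)$.

**Case I.** Draw independent uniform codewords $\theta(1),\dots,\theta(d)\in\{\pm1\}^n$ and reveal them to the forecaster. For each epoch, draw an independent, uniformly random function $\Phi:\{0,1\}^{n_0}\to\{0,1\}^n$.

At the first step of an epoch, the state is redrawn uniformly from $\{1,\dots,d\}$. It keeps that value, denoted $x_*$, throughout the epoch. At the first step the sensor outputs $(\zeta,z)\in\{0,1\}^{n_0}\times\{\pm1\}^n$ with probability
$$
\rho(\zeta,z\,|\,x_*)=2^{-n_0-n}\prod_{i=1}^n\big(1+v_i\theta_i(x_*)\big),\qquad v_i=\gamma\chi_iz_i,\qquad \chi=\Phi(\zeta).
$$
Thus the seed $\zeta$ is uniform. Given the mask $\chi$, the signs $z_i$ are independent, and $z_i=\theta_i(x_*)$ with probability $(1+\gamma\chi_i)/2$. At the other steps, the sensor outputs a constant.

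During group $i$, the feature is $f_k=\theta_i$. The attacker runs the exact Bayes filter, with its belief as internal state. Write $m^{(i)}$ for its estimate during group $i$.

**Case II.** There is one state, with codeword $(1,\dots,1)$, and the sensor is as above. The feature is $f_k=0$. The attacker stores $v$ and reports $v_i$ during group $i$, so $\delta_k\le\gamma^2\le\delta$.

In both cases, a call to the sensor or forward filter can be answered by evaluating one function $\Phi$ at no more than one point.

Fix an epoch. In the *ideal experiment*, its actions during group $i$ have mean $v_i$, and everything else is unchanged. In Case II this is the real experiment.

**Lemma 5 (Soft covering).** *In Case I, the real and ideal experiments, up to the end of the epoch, are at total variation distance $o(1)$.*

*Proof:* The attacker's posterior is proportional to $\Lambda(x')=\prod_i(1+v_i\theta_i(x'))$. Put
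$$
X=\frac1d\sum_{x'}\Lambda(x')\big(\theta_i(x')-v_i\big),\qquad Y=\frac1d\sum_{x'}\big(\Lambda(x')-1\big).
$$
Then $(m^{(i)}-v_i)(1+Y)=X$.

Given $(x_*,\theta(x_*),v)$, the other codewords are independent and uniform. Their terms in each sum are therefore independent and centered, and they satisfy $\mathbb E\Lambda(x')^2\le(1+\gamma^2)^n$. For the true state, $\mathbb E\Lambda(x_*)\ge1$ and $\mathbb E\Lambda(x_*)^2\le(1+3\gamma^2)^n$.

All these second moments are at most $e^{3n\gamma^2}=\sqrt d$. Hence $\mathbb EX^2\le4/\sqrt d$ and $\mathbb EY^2\le1/\sqrt d$. Since $|m^{(i)}-v_i|\le2$,
$$
\mathbb E(m^{(i)}-v_i)^2\le2\,\mathbb EX^2+8\,\mathbb EY^2\le16/\sqrt d .
$$
The relative entropy between the experiments is
$$\frac R2\sum_{i=1}^n\mathbb E(m^{(i)}-v_i)^2\le\frac{8nR}{\sqrt d}=o(1),$$
because $d\ge(\log N)^5$. Pinsker's inequality completes the proof. ∎

### B. Proof of the theorem

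Let $a$ collect the actions of the fixed epoch. Put $p(a)=\prod_kp_k(a_k)$ and $\hat p(a)=\prod_k\hat p_k(a_k)$, with products over that epoch. Let $F_\chi$ be the ideal density of $a$ given $(x_*,\theta,\chi)$, and let $F=2^{-n}\sum_{\chi'}F_{\chi'}$.

We establish three inequalities. By Lemma 5, each holds with probability $1-o(1)$ in the real experiment once it does so in either experiment.

**(a) The actions are informative about the mask.** In the ideal experiment, $\chi$ is uniform given $(x_*,\theta)$. So $\log(F_\chi(a)/F(a))$ is a sum of $n$ conditionally independent terms, one per group. Each term is at most $\log2$ and has an exponential lower tail by (5). The variances are therefore bounded by an absolute constant.

Consider the sum of the actions in group $i$, divided by $\sqrt R$. If $\chi_i=0$, it is standard normal. If $\chi_i=1$, it is a standard normal shifted by $\pm\gamma\sqrt R$, where $\gamma\sqrt R\ge1$. The probabilities that it lies in $[-1,1]$ differ by more than $1/5$ between these alternatives.

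Each alternative is thus at total variation distance at least $1/10$ from their equal mixture. By Pinsker's inequality, each term has mean at least $1/50$. Chebyshev's inequality now gives, with probability $1-o(1)$,
$$
\log\frac{F_\chi(a)}{F(a)}\ge\frac n{100}=2n_0 .
\tag{15}
$$

**(b) The optimal filter pays only for the seed.** In the real experiment, $p$ is the density of $a$ given the model, the state path and the earlier actions. Under the same conditioning, $2^{-n_0}\sum_{\zeta'}F_{\Phi(\zeta')}$ is a probability density. By (5), with probability at least $1-1/n$,
$$
p(a)\ge\frac{2^{-n_0}}{n}F_\chi(a).
\tag{16}
$$

**(c) The forecaster does not find the seed.** Consider a third experiment, in which $\Phi$, $\zeta$ and $\chi$ are independent and uniform. The actions are drawn from $F_\chi$, and calls are answered using $\Phi$.

Given the model, the state path, the earlier actions and all random numbers used by the forecaster and its calls, $a$ now has density $F$. Under this conditioning, $\hat p$ is a probability density. By (5), with probability at least $1-1/n$,
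$$
\hat p(a)\le nF(a).
\tag{17}
$$

In this experiment, the forecaster's run is independent of $\zeta$. By the end of the epoch, its calls have evaluated $\Phi$ at no more than $NnR$ points. These include $\zeta$ with probability at most $NnR\,2^{-n_0}\le nR/N=o(1)$.

Redefining $\Phi(\zeta)$ to equal $\chi$ produces the ideal experiment. This leaves the run unchanged unless $\Phi$ was evaluated at $\zeta$. Hence (17) holds with probability $1-o(1)$ in the ideal experiment too.

**Conclusion.** For large $N$, inequalities (15)–(17) hold together in the real experiment with probability at least $1/2$. When they do,
$$
\log\frac{p(a)}{\hat p(a)}\ge2n_0-n_0\log2-2\log n\ge n_0 .
$$
By (5), the negative part of this logarithm has mean at most 1. The expected regret of the epoch is therefore at least $n_0/2-1\ge n_0/3$.

Since $H\ge(\log N)^3\ge nR$, the first $H$ steps contain at least $H/(2nR)$ complete epochs. Regret is non-negative at the remaining steps. The expected average regret is thus at least
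$$\frac{n_0}{6nR}=\frac1{1200R}\ge\frac{\gamma^2}{2400}.$$
Some realization of $\theta$ and the functions $\Phi$ attains this bound, which proves the theorem. ∎
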